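# Conformal Meta-Analysis with Instance-Optimal Noise Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A meta-analysis observes $n$ trials, each with features $X_i$, a variance $V_i$, and a noisy measurement $Y_i\sim N(U_i,V_i)$ of its true effect. It must predict an interval for the true effect of a new trial. Kaul and Gordon [2024] do this using an untrusted prior, assuming only exchangeability of the trials. Their guarantee gives up confidence in exchange for noise correction, and it does not bound width. Indeed, their intervals stay as wide as the noise even when the prior is perfect.

We give an algorithm with coverage at least $1-\alpha$ under the same assumptions, whenever $n+1>1/\alpha$. Every trial is used for both learning and calibration. Our main result is that its noise correction is nearly optimal *at every distribution*. Around a fixed predictor, its radius is at most $1+1/n$ times that of any valid rival with $n/\mathrm{polylog}(n)$ trials, even a rival designed for the true distribution. No smoothness, tail or boundedness conditions are needed. Effects may depend on variances, and the rival then sees this dependence at relative resolution $1/\log^2 n$. The comparison extends to the learned predictor. When the features explain all heterogeneity through a finite-rank kernel, the width is $n^{-1/4}$ up to logarithms, and no valid method has a better exponent.

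# 1 Introduction

Trials of the same treatment disagree for two reasons: their true effects differ, and each enrolls finitely many participants. A clinician who asks what the treatment will do in a new setting cares about the first kind of variation. A good prediction interval should retain it and discard the second.

The classical random-effects model separates the two by assuming normal effects and subtracting variances. Without that assumption, separation is delicate. A small group of unusual effects can hide in the noise, particularly if it belongs to the small trials. How much can hide depends on the whole distribution of effects and variances. This paper asks whether one algorithm can, for every such distribution, discard as much noise as is safe to discard.

## 1.1 The Cost of Noise Correction

Kaul and Gordon [2024] encode untrusted data as a Gaussian process prior, update it by kernel ridge regression (KRR), and calibrate it by full conformal prediction. Their main guarantee is Theorem 4 of the July 2024 version, whose numbering we use. At nominal level $\alpha_0$, with noise correction $\eta$, it states coverage
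$$1-\frac{\alpha_0}{(1-\alpha_0)\,\mathrm{erfc}\sqrt{\eta/2}}. \tag{1}$$
Their Theorem 3 avoids this loss, but pads the interval by an amount of order $\sqrt{nV}$. They leave tighter intervals as an open problem.

Tuning $\eta$ does not solve it. Section 6 shows that, with a perfect prior and common variance $v$, every setting for which (1) reaches 95% has limiting radius at least $1.959\sqrt v$. The ideal radius there is zero. That section also shows that (1) is incorrect for small $\eta$.

## 1.2 Our Contributions

Our algorithm has three layers. It divides each observed effect into two independent copies. It trains KRR on the first copies. Finally, it finds the most pessimistic distribution of true residuals which matches the second copies on every interval. We prove three results.

- **Coverage** (Theorem 1). The interval covers with probability at least $1-\alpha$, for any prior and any exchangeable trials. Twenty trials suffice for a bounded 95% interval.
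- **Instance optimality** (Theorem 2). For each distribution there is a radius $\omega$ which no valid rival can reliably undercut. Our calibrated radius is at most $(1+1/n)\omega$, at a polylogarithmic cost in the number of trials.
- **Vanishing noise** (Theorem 3). With a well-specified kernel, the radius is asymptotically no larger than the noise-free one. If no heterogeneity remains, it is $n^{-1/4}+\sqrt{d_n/n}$ up to logarithms, where $d_n$ is the effective dimension.

The main work is showing that the algorithm's pessimism is justified. From any distribution which passes its simple counting checks, we construct a nearly as pessimistic one which no test can distinguish from the truth.

# 2 Preliminaries

The first task below is the one posed by Kaul and Gordon. The second defines our competition.

**Predicting Effects.** *The triples $(X_i,U_i,V_i)$, $i\le n$, and $(x,u,v)$ are exchangeable, with positive variances. Given all the triples, the $Y_i\sim N(U_i,V_i)$ are independent. A mean function $\mu$ and a positive semidefinite kernel $\kappa$ are fixed. From $\mu,\kappa,X,Y,V$ and $x$, produce an interval with $\mathbb P(u\in C(x))\ge1-\alpha$.*

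**Calibrating a Radius.** *Let $Q$ be a distribution of a true residual and a variance, $(w,v)\in\mathbb R\times(0,\infty)$. Let $\mathcal OQ$ be the law of the observation $(w+\sqrt vZ,v)$, where $Z\sim N(0,1)$ is independent. A rival is any randomized map from $m$ independent draws of $\mathcal OQ$ to a radius $\tilde t\in[0,\infty]$. Its failure rate is*
$$\zeta=\sup_Q\ \mathbb P_Q\big(Q(|w|>\tilde t)>\alpha\big).$$

A rival may be tailored to one distribution and use unlimited computation. By Markov's inequality, a rival with marginal coverage $1-\alpha'$ for all $Q$ has $\zeta\le\alpha'/\alpha$.

## 2.1 Parameters and Tiers

The algorithm takes a rank $k\in\{1,\dots,n\}$ and a tolerance $\delta\in(0,1)$. If $\alpha(n+1)\ge2$, the defaults are $k=\lfloor\alpha(n+1)\rfloor-1$ and $\delta=1/(n+1)$. If $1<\alpha(n+1)<2$, they are $k=1$ and $\delta=\alpha-1/(n+1)$. Set
$$L=\max\Big\{6,\log\frac{(n+1)^2}{\delta}\Big\},\qquad A=2\sqrt L,\qquad\gamma=\frac1{32L^2}.$$
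For fixed $\alpha$, the defaults give $L=3\log(n+1)$ once $n$ is large.

Variances are rounded up to a geometric grid. The *tier* of $v$ is the number $\sigma(v)>0$ defined by
$$\sigma(v)^2=\exp\big(\gamma\lceil\gamma^{-1}\log v\rceil+\gamma\big),\qquad\text{so that}\quad e^\gamma\le\sigma(v)^2/v<e^{2\gamma}.$$
Write $\sigma_i=\sigma(V_i)$.

Given a law $P$ of $(w,v)$, let $P^\circ$ be the law obtained by redrawing $v$ from its conditional distribution given its tier. This keeps the law of $w$ and its dependence on the tier. It only prevents a rival from decoding $w$ from the trailing digits of $v$. We have $P^\circ=P$ if $w$ and $v$ are independent, or if each tier contains at most one possible variance.

## 2.2 The Benchmark Radius

Let $\phi_v$ be the $N(0,v)$ density. For finite measures, let $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$. We use the following standard facts. $H$ is a metric and does not increase under Markov kernels. $H^2$ is subadditive over sums and mixtures of pairs of measures. Also,
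$$H^2\big(N(a,v),N(b,v)\big)\le\frac{(a-b)^2}{4v},\qquad \mathrm{TV}(P^m,Q^m)\le\sqrt m\,H(P,Q). \tag{2}$$
The symbol $\lesssim$ hides universal constants.

**Definition 1** (Benchmark Radius). *With $Q$ ranging over all laws of $(w,v)$,*
$$\omega(P,\Delta)=\sup\big\{t\ge0:\ Q(|w|\ge t)>\alpha\text{ for some }Q\text{ with }H(\mathcal OQ,\mathcal OP)\le\Delta\big\}.$$

Any smaller radius undercovers for some distribution which looks like $P$.

# 3 Related Work

**Conformal prediction with label noise.** The closest work is Kaul and Gordon [2024], whose model and use of KRR we adopt. Einbinder et al. [2024] give conditions under which noise can be ignored. Guille-Escuret and Ndiaye [2024] obtain clean-label coverage $1-2\alpha$ under median-zero noise. Cohen et al. [2025] estimate the clean threshold by deconvolution and evaluate it empirically. Zheng et al. [2026] develop conformal inference for latent variables. To our knowledge, none of these compares its width with that of every valid rule at every distribution.

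**Inference about mixing distributions.** Optimizing over all distributions consistent with the data is an established idea [Donoho, 1988]. Ignatiadis and Wager [2022] call it $F$-localization, and Petrou-Zeniou [2026] gives heteroscedastic versions. Our calibration step is of this kind, with multiscale interval checks in the spirit of Rivera and Walther [2013]. Our contribution is its optimality. The $n^{-1/4}$ barrier is familiar from honest confidence sets [Li, 1989].

**Instance optimality.** Definition 1 is a local version of the modulus of Donoho and Liu [1991]; Cai et al. [2013] use such local benchmarks for confidence intervals. For location estimation, Compton and Valiant [2025] attain the Hellinger modulus up to logarithms using interval counts; see also Wang and Gao [2026]. Those results use shape constraints. Here the latent law is unrestricted.

**Reusing data.** Dividing a Gaussian observation into independent copies is known as data fission [Rasines and Young, 2023, Leiner et al., 2025]. Bounding a full conformal set through the influence of the test point follows Ndiaye [2022]. Our condition on the ridge parameter plays the role of Kaul and Gordon's idiocentricity.

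# 4 Conformal Meta-Analysis Without Loss of Confidence

This section presents the algorithm and proves its coverage.

**Theorem 1** (Conformally Predicting Effects). *Under the assumptions for Predicting Effects, Algorithm 1 returns a bounded interval with*
$$\mathbb P(u\in C(x))\ge\Big(1-\frac k{n+1}\Big)(1-\delta).$$
*With the default parameters, this is at least $1-\alpha$.*

**Algorithm 1.** Let $\lambda$ be a constant, or a symmetric function of the $n+1$ features, exceeding $\kappa(x,x)$ and every $\kappa(X_i,X_i)$.

1. *Divide.* Draw independent $\xi_i\sim N(0,\sigma_i^2-V_i)$. Set
$$Y_i'=Y_i-\frac{V_i\xi_i}{\sigma_i^2-V_i},\qquad V_i'=\frac{V_i\sigma_i^2}{\sigma_i^2-V_i},\qquad Y_i''=Y_i+\xi_i.$$
2. *Learn.* With $K=\kappa(X,X)$ and $\Lambda=\mathrm{diag}(\lambda+V_i')$, compute
$$\hat f=\mu+\kappa(\cdot,X)(K+\Lambda)^{-1}(Y'-\mu(X)),\qquad\hat\kappa=\kappa-\kappa(\cdot,X)(K+\Lambda)^{-1}\kappa(X,\cdot).$$
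3. *Calibrate.* Let $R_i=Y_i''-\hat f(X_i)$. An *explanation* is a list of probability measures $\nu_i$ on the grids $\frac{\sigma_i}n\mathbb Z\cap[R_i-A\sigma_i,R_i+A\sigma_i]$ such that, for every tier $\sigma$ and interval $I$,
$$\bigg|\sqrt{\sum\nolimits_{i:\sigma_i=\sigma}(\nu_i*\phi_{\sigma^2})(I)}-\sqrt{\#\{i:\sigma_i=\sigma,\ R_i\in I\}}\bigg|\le A. \tag{3}$$
Let $\hat t$ be the largest $t\ge0$ for which some explanation has $\sum_i\nu_i(|w|\ge t)\ge k$. If there is no explanation, let $\hat t=0$.
4. *Predict.* Let $\kappa_0=\hat\kappa(x,x)$ and $\kappa_1=\max_i|\hat\kappa(X_i,x)|$. Draw $z\sim N(0,1)$. Return $C(x)=[\hat f(x)-\hat r,\hat f(x)+\hat r]$, where
$$\hat r=\frac{\hat t+\theta b|z|}{1-\theta},\qquad\theta=\frac{\kappa_0+\kappa_1}{\kappa_0+\lambda},\qquad b=\tfrac12\sqrt{\kappa_0+\lambda}.$$

Cauchy–Schwarz gives $\kappa_1<\lambda$, so $\theta<1$. Also, $\hat t$ never exceeds the $k$th largest $|R_i|+A\sigma_i$. The interval is therefore bounded. Taking $\kappa=0$ calibrates a fixed predictor: then $\hat f=\mu$ and $\hat r=\hat t$.

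It suffices to impose (3) on the $O(n^2)$ intervals whose endpoints are residuals or infinite. Each gives two linear constraints. Thus $\hat t$ is found by bisection over linear programs with $O(An^2)$ variables.

## 4.1 Explaining the Residuals

Given the triples, $Y_i'\sim N(U_i,V_i')$ and $Y_i''\sim N(U_i,\sigma_i^2)$ are jointly normal and uncorrelated. Let $\mathcal F$ be generated by the $n+1$ triples, $Y'$ and $z$. The true residuals $W_i=U_i-\hat f(X_i)$ are $\mathcal F$-measurable, and
$$R_i=W_i+\sigma_iZ_i,$$
where the $Z_i$ are independent standard normals, independent of $\mathcal F$. We show that the true residuals, after rounding, are an explanation.

**Lemma 1** (Counting). *Let $(S_i,\sigma_i)$, $i\le n$, be independent pairs, each consisting of an atomless real variable and a tier. Let $N_{\sigma,I}=\#\{i:\sigma_i=\sigma,S_i\in I\}$. With probability at least $1-n(n+1)e^{-L}$, all tiers and intervals satisfy*
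$$\big|\sqrt{N_{\sigma,I}}-\sqrt{\mathbb EN_{\sigma,I}}\big|\le A-1.$$

*Proof.* Let $N$ be a sum of independent indicators with mean $p$. The Chernoff exponent for either tail at $a$ is $a\log(a/p)-a+p\ge(\sqrt a-\sqrt p)^2$. Hence
$$\mathbb P(\sqrt N>\sqrt p+\sqrt L)\le e^{-L},\qquad\mathbb P(\sqrt N<\sqrt p-\sqrt L)\le e^{-L}. \tag{4}$$
Map each tier's copy of $\mathbb R$ increasingly into its own disjoint interval of one line. The sum of the $n$ laws is atomless, so the line can be cut into $n$ consecutive cells of mass one. Apply (4) to the $n(n+1)/2$ runs of consecutive cells. Any interval lies between two runs, the inner one possibly empty, whose masses are within 2 of its own. Its deviation is thus at most $\sqrt L+\sqrt2\le A-1$. □

**Lemma 2** (The Truth Is an Explanation). *Let $T$ be the $k$th largest $|W_i|$. Then $\mathbb P(\hat t\ge T\mid\mathcal F)\ge1-\delta$.*

*Proof.* Condition on $\mathcal F$. Except with probability $n(n+2)e^{-L}\le\delta$, Lemma 1 holds for the $R_i$ and $\max_i|Z_i|\le\sqrt{2L}$. Round $W_i$ away from zero to $\frac{\sigma_i}n\mathbb Z$, and let $\nu_i$ be the point mass there. It lies in the permitted range since $\sqrt{2L}+1\le A$. Rounding changes each probability in (3) by at most $1/n$, and so changes the first square root by at most 1. This explanation has $\sum_i\nu_i(|w|\ge T)\ge k$. □

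## 4.2 Adding the Test Trial

The test residual is not exchangeable with the $W_i$, since the test trial was not used in training. We restore symmetry by simulating its noise with $z$. Inverse-variance weighting limits its influence, whatever its unknown variance may be.

*Proof of Theorem 1.* Define $v'$ from $v$ as $V_i'$ is defined from $V_i$. Let $\bar f$ be the fit of step 2 with the extra observation $u+\sqrt{v'}z$, of variance $v'$, at $x$. The $n+1$ true residuals of $\bar f$ are exchangeable. So, with probability at least $1-k/(n+1)$, $|u-\bar f(x)|$ is at most the $k$th largest $|U_i-\bar f(X_i)|$. This event belongs to $\mathcal F$.

Let $w=u-\hat f(x)$. The rank-one update for Gaussian process regression is $\bar f-\hat f=\hat\kappa(\cdot,x)\,g$, where
$$g=\frac{w+\sqrt{v'}z}{\kappa_0+\lambda+v'},\qquad|g|\le\frac{|w|+b|z|}{\kappa_0+\lambda}.$$
The bound uses $\kappa_0+\lambda+v'\ge2\sqrt{v'(\kappa_0+\lambda)}$. On the event above, $|w|-\kappa_0|g|\le T+\kappa_1|g|$. This gives $(1-\theta)|w|\le T+\theta b|z|$. Lemma 2 replaces $T$ by $\hat t$. □

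# 5 Optimal Noise Correction

The main result compares Algorithm 1 with rivals who are handed a predictor $f$ and may be designed for its residual distribution.

**Theorem 2** (Instance Optimality). *There is a universal constant $c_\star$ with the following property. Let $\alpha\le1/2$ and $\sqrt k\ge\sqrt{\alpha n}-A$, as holds for the defaults. Let the trials be iid from any distribution. Fix any function $f$, let $P$ be the law of $(u-f(x),v)$, and define*
$$\mathrm{err}=\sum_{i=1}^n\frac{(\hat f(X_i)-f(X_i))^2}{V_i}.$$
*For any $B\ge0$, set $\Delta^2=c_\star L^{11/2}(L+B)/n$ and $\omega=\omega(P^\circ,\Delta)$.*

*(a) Algorithm 1 satisfies $\mathbb P\big(\hat t>(1+\frac1n)\omega\big)\le3\delta+\mathbb P(\mathrm{err}>B)$.*

*(b) Every rival with $m$ trials from $P^\circ$ and failure rate $\zeta$ satisfies $\mathbb P(\tilde t<\omega)\le\zeta+\sqrt m\,\Delta$.*

For a fixed predictor, take $\kappa=0$, $f=\mu$ and $B=0$. Suppose some rival with $\zeta\le1/4$ has median radius $r$ at $P^\circ$, using $m\le n/(25c_\star L^{13/2})$ trials. Then (b) forces $\omega\le r$, so $\hat r\le(1+1/n)r$ with probability at least $1-3\delta$. Thus Algorithm 1 inherits, up to logarithms, every polynomial rate of convergence to the noise-free radius that a rival achieves. Since one can take $\log m\sim\log n$, it inherits every logarithmic rate with the same leading constant.

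The algorithm can also meet the standard imposed on its rivals. Suppose $\kappa=0$ and $\sqrt{\alpha n}\ge\sqrt L+1$, and take $k=\lfloor(\sqrt{\alpha n}-\sqrt L)^2\rfloor$. Theorem 2 still applies. By (4), $T$ is below the $(1-\alpha)$-quantile of $|w|$ with probability at most $e^{-L}$. By Lemma 2, the failure rate is at most $2\delta$.

The next theorem accounts for learning. Its extra assumptions concern width only; coverage never requires them.

**Theorem 3** (Vanishing Noise). *Fix $\alpha\le1/2$ and a constant $\lambda>\sup_x\kappa(x,x)$, and use the defaults. Let the trials be iid from a fixed law with $0<v_-\le v\le v_+$, $\mathbb E(u\mid x,v)=f(x)$, and $\mathrm{Var}(u\mid x,v)$ bounded. Suppose $f-\mu$ lies in the reproducing kernel Hilbert space of $\kappa$. With $\bar K$ the kernel matrix of $n+1$ trials, suppose that for some $a>0$,*
$$d_n:=1+\mathbb E\,\mathrm{tr}\big[\bar K(\bar K+\lambda I)^{-1}\big]=O(n^{1-a}).$$

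*(a) Let $\omega_n=\omega(P^\circ,\sqrt{d_nL^9/n})$. Then $\hat r\le\omega_n+O_{\mathbb P}(L\sqrt{d_n/n})$. Moreover, $\limsup\omega_n$ is at most the noise-free radius $\sup\{t:P(|w|\ge t)\ge\alpha\}$.*

*(b) If $u=f(x)$ almost surely, then $\hat r=O_{\mathbb P}\big(L^{13/8}n^{-1/4}+L\sqrt{d_n/n}\big)$.*

*(c) At any such law, every algorithm which solves Predicting Effects has width at least $\sqrt{v_-}\,n^{-1/4}$ with probability at least $0.9-2\alpha$.*

Two obstacles stand between the checks (3) and Theorem 2. First, interval counts control densities only after extra smoothing, whereas the rival sees unsmoothed data. Second, they control densities only locally, whereas the effects may be spread over an enormous range. The next two subsections address these in turn.

## 5.1 Removing a Little Noise

Adding noise brings two distributions closer. The following lemma is an approximate converse, valid for arbitrary mixing measures. Its proof combines a weighted Landau–Kolmogorov inequality with the Taylor series of the backward heat flow.

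**Lemma 3** (Unsmoothing). *For finite measures $F,G$ on $\mathbb R$ and $0\le h\le1/(8L^2)$,*
$$H^2(F*\phi_{1-h},G*\phi_{1-h})\le150\,H^2(F*\phi_1,G*\phi_1)+76e^{-2L}(F+G)(\mathbb R).$$

*Proof.* By homogeneity, assume $\pi=F+G$ has mass one. Let $D=(F-G)*\phi_1$. If $D=0$ then $F=G$, so assume otherwise.

*A regular weight.* Let $\psi=\phi_1$ on $[-A,A]$, and $\psi(y)=\phi_1(A)e^{-A(|y|-A)}$ elsewhere. Then $\psi\ge\phi_1$, $\psi'$ is Lipschitz, $|\psi'|\le A\psi$, and $-\psi\le\psi''\le A^2\psi$ almost everywhere. The weight $\rho=\pi*\psi$ inherits the derivative bounds. Consequently $(1/\rho)''\le(2A^2+1)/\rho$.

Write $\|g\|^2=\int g^2/\rho$ and $b_j=\|D^{(j)}\|$. Each $b_j$ is positive, since $D$ is nonzero and integrable, hence not a polynomial. Since $\rho\ge\pi*\phi_1$,
$$b_0^2\le2H^2(F*\phi_1,G*\phi_1),\qquad b_j^2\le\int\frac{(\phi_1^{(j)})^2}{\phi_1}=j!. \tag{5}$$
The second bound is Cauchy–Schwarz inside the convolution.

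*Derivatives grow slowly.* Put $g=D^{(j-1)}$ and integrate by parts twice:
$$b_j^2=-\int\frac{gg''}\rho+\frac12\int g^2\Big(\frac1\rho\Big)''\le b_{j-1}b_{j+1}+\big(A^2+\tfrac12\big)b_{j-1}^2.$$
There are no boundary terms, because $gg'/\rho$, $g^2(1/\rho)'$ and their derivatives are integrable by (5). Let $r_j=b_j/b_{j-1}$. Dividing by $b_{j-1}^2$ and using $2r_jr_{j+1}\le r_j^2+r_{j+1}^2$ gives
$$r_{j+1}^2\ge r_j^2-(8L+1).$$
Let $N=\lceil L\rceil$ and $\beta=\max\{b_0,e^{-L}\}$. We claim that $b_j\le(4L)^j\beta$ for all $j\le N$. At a first violation $j$, we would have $r_j>4L$. As $(8L+1)N\le12L^2$, this gives $r_i>2L$ for $j\le i\le N$. Then $b_N>(2L/e)^N\ge N^{N/2}$, contradicting (5).

*Running the heat flow backward.* Fourier inversion gives the uniformly convergent series
$$D_h:=(F-G)*\phi_{1-h}=\sum_{j\ge0}\frac{(-h/2)^j}{j!}D^{(2j)}.$$
Use the claim when $2j\le N$, and $b_{2j}\le\sqrt{(2j)!}\le2^jj!$ otherwise:
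$$\|D_h\|\le\beta e^{8hL^2}+\sum_{j>N/2}h^j\le e\beta+2e^{-L}\le5\beta.$$

*Returning to Hellinger distance.* Let $p=\pi*\phi_{1-h}$, so that $|D_h|\le p$. On $[-A,A]$ we have $\psi\le2\phi_{1-h}$. Hence $\rho\le2p+q$, where $q=\pi*(\psi\mathbf 1_{|y|>A})$ has integral at most $e^{-2L}$. Where $p\ge q$, we have $D_h^2/p\le3D_h^2/\rho$. Elsewhere $D_h^2/p\le p<q$. Therefore
$$H^2(F*\phi_{1-h},G*\phi_{1-h})\le\int\frac{D_h^2}p\le75\beta^2+e^{-2L}.$$
The first bound in (5) finishes the proof. □

## 5.2 Splicing

Think of $F$ as the truth and $G$ as an explanation, within one tier. Far from $\pm t$, noise rarely carries a residual across the threshold, so $G$ cannot gain much tail mass there. We can therefore keep $G$ near $\pm t$ and substitute $F$ elsewhere. The cutoff must be smooth, since a sharp one would itself be detectable.

**Lemma 4** (Splicing). *Let $F,G$ be measures on $\mathbb R$ of mass at most one, and let $\epsilon\ge e^{-L/2}$. Suppose*
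$$\big|\sqrt{(F*\phi_1)(I)}-\sqrt{(G*\phi_1)(I)}\big|\le\epsilon\quad\text{for every interval }I.$$
*For each $t>0$ there is a finite measure $G'$ such that*

*(i) $\sqrt{G'(|w|\ge t)}\ge\sqrt{G(|w|\ge t)}-4\epsilon$, and*

*(ii) $H^2(G'*\phi_v,F*\phi_v)\lesssim L^{5/2}\epsilon^2$ for every $v\in[e^{-2\gamma},1]$.*

*Proof.* Suppose the superlevel sets of $g\ge0$ are intervals. The layer-cake formula and the triangle inequality in $L^2[0,\sup g]$ give
$$\Big(\sqrt{\textstyle\int g\,d(F*\phi_1)}-\sqrt{\textstyle\int g\,d(G*\phi_1)}\Big)^2\le\epsilon^2\sup g. \tag{6}$$
Let $s=\gamma^{-1/2}$ and $J=\{a:\big||a|-t\big|\le As\}$. With $Z$ standard normal, define
$$\chi(w)=\mathbb P(w+sZ\in J),\qquad G'=\chi G+(1-\chi)F.$$

(i) Let $\chi_+(w)=\mathbb P(|w+sZ|>t+As)$. Considering $|w|\ge t$ and $|w|<t$ separately,
$$\big|(1-\chi(w))\mathbf 1_{|w|\ge t}-\chi_+(w)\big|\le\mathbb P(|Z|>A)\le e^{-2L}.$$
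With $p=\int_{|w|\ge t}\chi\,dG$, it follows that
$$G(|w|\ge t)\le p+\int\chi_+dG+e^{-2L},\qquad p+\int\chi_+dF\le G'(|w|\ge t)+e^{-2L}.$$
Since $s>1$, $\chi_+$ is a sum of two functions $g*\phi_1$ with $g$ monotone and $[0,1]$-valued. By (6), the square roots of $\int\chi_+dF$ and $\int\chi_+dG$ differ by at most $\sqrt2\epsilon$. The total loss in square roots is at most $\sqrt2\epsilon+2e^{-L}\le4\epsilon$.

(ii) Let $v_1=1/(1-2\gamma)$ and $v_2=1/(1-\gamma)$, so that $1/v_2=1/v_1+1/s^2$. Since $v_2-1\ge\gamma$, applying (6) to translates of $\phi_{v_2-1}$ gives the pointwise bound
$$\big(\sqrt{F*\phi_{v_2}}-\sqrt{G*\phi_{v_2}}\big)^2\le\epsilon^2/\sqrt\gamma.$$
Completing the square,
$$\phi_{v_1}(y-w)\,\phi_{s^2}(a-w)=\phi_{v_1+s^2}(y-a)\,\phi_{v_2}(\bar y-w),\qquad\bar y=v_2\Big(\frac y{v_1}+\frac a{s^2}\Big).$$
Integrate this identity over $w$ against $F$ and against $G$. This produces two densities in $(y,a)\in\mathbb R\times J$. By the pointwise bound, their squared Hellinger distance is at most $|J|\epsilon^2/\sqrt\gamma\le4A\epsilon^2/\gamma$. Their $y$-marginals are $(\chi F)*\phi_{v_1}$ and $(\chi G)*\phi_{v_1}$. Adding $((1-\chi)F)*\phi_{v_1}$ to both gives
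$$H^2(F*\phi_{v_1},G'*\phi_{v_1})\le4A\epsilon^2/\gamma\lesssim L^{5/2}\epsilon^2.$$
Finally, $1\ge v/v_1\ge1-4\gamma=1-1/(8L^2)$. Rescale and apply Lemma 3. Its additive term is $\lesssim\epsilon^2$. □

## 5.3 Competing with Every Rival

There may be infinitely many tiers, but few of them need splicing. Very precise trials nearly reveal their residuals. Very imprecise trials reveal almost nothing, to us or to the rival.

*Proof of Theorem 2(a).* Assume $\omega<\infty$. Taking $c_\star\ge2$, this forces $B\le n$, since $H^2\le2$ for probability measures. Fix $t_0>\omega$ and put $t=(1+1/n)t_0$. We bound $\mathbb P(\hat t\ge t)$; letting $t_0\downarrow\omega$ then proves the claim.

Call a tier *sharp* if $(2A+\sqrt n)\sigma\le t_0/n$, *blurry* if $\sigma\ge\sqrt n\,t_0$, and *intermediate* otherwise. The number of intermediate tiers is
$$M\le1+\gamma^{-1}\log\big(n^3(2A+\sqrt n)^2\big)\lesssim L^3.$$
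Let $S$ consist of the pairs $(w,v)$ in blurry tiers, together with those in sharp tiers having $|w|\ge t_0$. Put $W_i^0=U_i-f(X_i)$, $R_i^0=W_i^0+\sigma_iZ_i$, and $N_S=\#\{i:(W_i^0,V_i)\in S\}$.

*The good event.* Apply Lemma 1 three times: to $R$ given $\mathcal F$, to $R^0$ given $\mathcal F$, and to $R^0$ unconditionally. Also require
$$\max_i|Z_i|\le A,\qquad\sqrt{N_S}\le\sqrt{nP(S)}+\sqrt L,\qquad\mathrm{err}\le B.$$
All of this holds except with probability $3\delta+\mathbb P(\mathrm{err}>B)$. Suppose it holds and some explanation has $\sum_i\nu_i(|w|\ge t)\ge k$. We derive a contradiction.

Define $F_\sigma=P(w\in\cdot\,,\ \sigma(v)=\sigma)$ and $G_\sigma=\frac1n\sum_{i:\sigma_i=\sigma}\nu_i$. Tiers of probability zero almost surely contain no trials, and we omit them. Fix a tier and an interval $I$, and consider these six quantities in order:

1. $n(G_\sigma*\phi_{\sigma^2})(I)$;
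2. the tier's count of $R_i\in I$;
3. the mean of that count given $\mathcal F$;
4. the mean, given $\mathcal F$, of the tier's count of $R_i^0\in I$;
5. that count itself;
6. its unconditional mean, $n(F_\sigma*\phi_{\sigma^2})(I)$.

The square roots of quantities 3 and 4 differ by at most $\sqrt B/2$, by (2). All other consecutive square roots differ by at most $A$. After rescaling by $\sigma$, the pair $F_\sigma,G_\sigma$ therefore satisfies the hypothesis of Lemma 4, with
$$\epsilon=(4A+\sqrt B)/\sqrt n.$$

*A lookalike measure.* For intermediate tiers, take $G_\sigma'$ from Lemma 4 at threshold $t$. For sharp tiers, take $G'_\sigma=F_\sigma$. For blurry tiers, obtain $G'_\sigma$ from $F_\sigma$ by moving each point of $(-t_0,t_0)$ to a nearest endpoint. Let $\Pi_\sigma$ be the law of $v$ given its tier. Then $P^\circ=\sum_\sigma F_\sigma\otimes\Pi_\sigma$, and we set $Q'=\sum_\sigma G_\sigma'\otimes\Pi_\sigma$.

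By (2), the blurry tiers contribute at most $1/n$ in total to the squared Hellinger distance. Lemma 4(ii) handles the intermediate ones, so
$$H^2(\mathcal OQ',\mathcal OP^\circ)\lesssim ML^{5/2}\epsilon^2+1/n.$$

Each $\nu_i$ is supported within $(2A+\sqrt B)\sigma_i$ of $W_i^0$. In a sharp tier, it can thus charge $\{|w|\ge t\}$ only if $|W_i^0|\ge t_0$. Summing over intermediate tiers below,
$$\frac kn\le\frac{N_S}n+\sum_\sigma G_\sigma(|w|\ge t),\qquad Q'(|w|\ge t_0)\ge P(S)+\sum_\sigma G_\sigma'(|w|\ge t).$$
Lemma 4(i), the bound on $N_S$, and the triangle inequality in $\mathbb R^{M+1}$ give
$$\sqrt{Q'(|w|\ge t_0)}\ge\sqrt{k/n}-4\epsilon\sqrt{M+1}\ge\sqrt\alpha-5\epsilon\sqrt{M+1}.$$
For a large enough universal $c_\star$, we have shown
$$H(\mathcal OQ',\mathcal OP^\circ)\le\Delta/5,\qquad\sqrt{Q'(|w|\ge t_0)}\ge\sqrt\alpha-\Delta/5. \tag{7}$$

*Normalizing.* Consider the vector $\big(\sqrt{Q'(|w|\ge t_0)},\sqrt{Q'(|w|<t_0)}\big)$. By (7), it is within $\Delta/5$ of a point on the unit quarter-circle whose first coordinate is at least $\sqrt\alpha-2\Delta/5$. The circle has slope at most one in absolute value over $[0,\sqrt\alpha]$, since $\alpha\le1/2$. So within a further $3\Delta/5$ there is a point $(\sqrt\beta,\sqrt{1-\beta})$ with $\beta>\alpha$.

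Rescale the two parts of $Q'$ to have masses $\beta$ and $1-\beta$. If a part is zero, place its new mass anywhere in the corresponding set. The resulting probability measure $Q$ has $H(Q,Q')\le4\Delta/5$. Hence $H(\mathcal OQ,\mathcal OP^\circ)\le\Delta$ and $Q(|w|\ge t_0)>\alpha$, contradicting $t_0>\omega$. □

*Proof of Theorem 2(b).* For $0\le t<\omega$, choose $Q$ with $Q(|w|\ge t)>\alpha$ and $H(\mathcal OQ,\mathcal OP^\circ)\le\Delta$. Under $Q$, the event $\tilde t<t$ is a failure, so it has probability at most $\zeta$. By (2), it has probability at most $\zeta+\sqrt m\Delta$ under $P^\circ$. Let $t\uparrow\omega$. □

The proof of (a) needs only that the pairs $(W_i^0,V_i)$ are independent with *average* law $P$. We may therefore also apply it conditionally on $\mathcal F$, with $W^0=W$ and $B=0$. If $P_n$ is the empirical law of the $(W_i,V_i)$, this gives
$$\mathbb P\Big(\hat t>(1+\tfrac1n)\,\omega\big(P_n^\circ,\sqrt{c_\star L^{13/2}/n}\big)\ \Big|\ \mathcal F\Big)\le3\delta. \tag{8}$$
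This version holds for any prior and does not require independent trials.

## 5.4 The Cost of Learning

It remains to bound the error of KRR and the influence $\theta$ of the test trial.

**Lemma 5** (Learning). *In the setting of Theorem 3, $\mathbb E\,\mathrm{err}=O(L^2d_n)$, $\mathbb E\theta^2=O(L^2d_n/n)$, and $1-\theta$ is bounded away from zero.*

*Proof.* Note that $V_i'\le(1+1/\gamma)v_+=O(L^2)$. Let $\tilde K=\Lambda^{-1/2}K\Lambda^{-1/2}$ and $\Sigma=\tilde K(\tilde K+I)^{-1}$. Then
$$\Lambda^{-1/2}(\hat f-f)(X)=-(\tilde K+I)^{-1}\Lambda^{-1/2}(f-\mu)(X)+\Sigma\Lambda^{-1/2}(Y'-f(X)).$$
We can write $\Lambda^{-1/2}(f-\mu)(X)=\tilde K^{1/2}c$ with $\|c\|\le\|f-\mu\|_\kappa$. So the first term has norm at most $\|f-\mu\|_\kappa/2$. Given $X$ and $V$, the vector $\Lambda^{-1/2}(Y'-f(X))$ has independent centered entries of bounded variance. The second term therefore has mean squared norm $O(\mathrm{tr}\,\Sigma)$. Since $\Lambda\succeq\lambda I$, eigenvalue interlacing gives $\mathbb E\,\mathrm{tr}\,\Sigma\le d_n$. Multiplying by $\max_i\Lambda_{ii}/v_-=O(L^2)$ bounds $\mathbb E\,\mathrm{err}$.

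For $n+1$ trials, the last diagonal entry of the analogous matrix $\Sigma$ is $\kappa_0/(\kappa_0+\lambda+v')$. By exchangeability its mean is at most $d_n/(n+1)$. Thus $\mathbb E\kappa_0=O(L^2d_n/n)$. Since $\kappa_1\le\sqrt{\lambda\kappa_0}$, we have $\theta\le2\sqrt{\kappa_0/\lambda}$. Finally, $1-\theta\ge(\lambda-\sup_x\kappa(x,x))/(2\lambda)$. □

*Proof of Theorem 3.* (a) Suppose $\omega_n>t$ along a subsequence, witnessed by laws $Q_n$ with $Q_n(|w|\ge t)>\alpha$. Since $\gamma\to0$, $P^\circ$ converges weakly to $P$. Hence $\mathcal OQ_n$ converges weakly to $\mathcal OP$. Writing $w=y-\sqrt vZ$ shows that the $Q_n$ are tight. Any limit $Q$ has $\mathcal OQ=\mathcal OP$. Gaussian convolution is injective for each $v$, so $Q=P$. The portmanteau theorem gives $P(|w|\ge t)\ge\alpha$, which proves the bound on $\limsup\omega_n$. The bound on $\hat r$ now follows from Lemma 5 and Theorem 2(a) with $B=L^3d_n$.

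(b) We use (8). Let $\Delta=\sqrt{c_\star L^{13/2}/n}$. By Lemma 5, $e_n^2:=\frac1n\sum_iW_i^2=O_{\mathbb P}(L^2d_n/n)$. Define $g(y,v)=1$ for $v>v_+$, and otherwise
$$g(y,v)=1-\sqrt{\frac{2v_+}{2v_+-v}}\exp\Big(-\frac{y^2}{2(2v_+-v)}\Big).$$
Then $1-\sqrt2\le g\le1$. Also $\mathbb Eg(w+\sqrt vZ,v)\ge1-e^{-w^2/(4v_+)}$, with equality when $v\le v_+$. Compare the means of $g$ under $\mathcal OQ$ and $\mathcal OP_n^\circ$, for any $t$ and $Q$ admitted by Definition 1:
$$\alpha\big(1-e^{-t^2/(4v_+)}\big)\le\frac{e_n^2}{4v_+}+\sqrt2\Delta.$$
The right side tends to zero in probability, so $\omega(P_n^\circ,\Delta)=O_{\mathbb P}(e_n+\sqrt\Delta)$. Lemma 5 converts the resulting bound on $\hat t$ into one on $\hat r$.

(c) Let $t=\frac12\sqrt{v_-}\,n^{-1/4}$. Perturb all $n+1$ effects by independent uniform signs times $t$. An interval shorter than $2t$ misses the perturbed test effect with conditional probability at least $1/2$. Under the perturbed law, a valid algorithm thus returns such an interval with probability at most $2\alpha$.

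Given the original triples, the chi-square divergence of the perturbed observations from the original ones is
$$\prod_i\cosh(t^2/V_i)-1\le e^{1/32}-1.$$
Their total variation distance is therefore below $0.1$, and the claim follows. □

# 6 Case Study: The Shaving Algorithm

We now verify the two claims made about (1) in the introduction. In the notation of Kaul and Gordon, their Algorithm 5 forms an interval $G_i\pm H_i$ for each trial, using the formulas of their Theorem 6 with test variance zero. It returns the $\tau$th largest lower endpoint and the $\tau$th smallest upper endpoint, where $\tau=\lceil(1-\alpha_0)(n+1)\rceil$. We take $\mu=0$.

**Proposition 1** (Noise Floor). *Let $\kappa\equiv1$, $U_i\equiv0$ and $V_i\equiv v$. Fix $\alpha_0$ and $\eta$ so that (1) is at least $1-\alpha$. As $n\to\infty$, the radius of their Algorithm 5 converges in probability to a limit of at least $\Phi^{-1}(1-\alpha/2)\sqrt v$.*

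*Proof.* Every entry of their smoother matrix is $1/(n+2)$. Substitution shows that $G_i$ and $H_i^2-(Y_i^2-\eta v)_+$ tend to zero in probability, uniformly in $i$. Let $\Psi(s)=\mathrm{erfc}\sqrt{s/2}$ be the $\chi_1^2$ survival function. The squared radius tends to $v(\Psi^{-1}(\alpha_0)-\eta)_+$. Since $\Psi$ is log-convex with $\Psi(0)=1$,
$$\Psi(\Psi^{-1}(\alpha)+\eta)\ge\alpha\Psi(\eta)\ge\alpha_0.$$
Hence $\Psi^{-1}(\alpha_0)-\eta\ge\Psi^{-1}(\alpha)=\Phi^{-1}(1-\alpha/2)^2$. □

On the same input, $d_n\le2$, and Theorem 3(b) gives radius $O_{\mathbb P}(n^{-1/4}\log^{13/8}n)$.

**Proposition 2** (Undercoverage). *The guarantee (1) fails for $n=19$, $\alpha_0=0.05$ and $\eta=0.1$.*

*Proof.* Let $\kappa(x,x')=\mathbf 1\{x=x'\}$. For distinct features, $G_i=0$ and $H_i^2=(Y_i^2-\eta V_i)_+$. The algorithm therefore misses whenever $u>\max_i|Y_i|$.

Let the trials be a uniformly random ordering of the triples $(j,\,1+\varepsilon^{2j},\,\varepsilon^{4j-2})$, for $j=1,\dots,20$. Suppose triple $j$ is the test trial. As $\varepsilon\to0$, the probability that triple $i$ has $|Y|<u$ tends to 1 for $i>j$, and to $1/2$ for $i<j$. The limiting miss probability is thus at least $\frac1{20}\sum_{j=1}^{20}2^{1-j}>0.099$, whereas (1) allows less than $0.071$. □

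The gap is in their Lemma 11, which uses the unconditional probability of an event where its conditional probability is needed. Our proofs do not rely on that lemma.

# 7 Conclusion

Correcting for noise in conformal meta-analysis need not cost confidence. One algorithm keeps the nominal coverage under exchangeability, learns from every trial, and removes nearly as much noise as any valid rule can at the distribution in hand.

The result has limits. The polylogarithmic factor is large, and we do not know whether it can be replaced by a constant. With a few dozen trials, the checks (3) will rarely bind. The algorithm then essentially pads each residual by $A\sigma_i$, and we claim no advantage in width in that regime. Finally, the rivals in Theorem 2 choose one radius around a given predictor, from residuals and variances alone. Competing with bands whose radius varies with the features remains open.
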